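# PER-IMAGE RECOVERY AT THE GAUSSIAN THRESHOLD IN EVERY BASIS USING HADAMARD ENSEMBLES WITH SHORT SEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian matrices are the benchmark for compressive imaging, but they must be stored entry by entry. We construct an explicit $\pm1$ operator from $O(\log\log N)$ scrambled partial Hadamard transforms and a seed of $O(\log N\log\log N)$ bits. For each orthonormal basis and each $K$-sparse signal fixed independently of the seed, $\ell_1$ minimization is exact with probability at least $1-\epsilon$ once the number of measurements exceeds the Donoho–Tanner threshold by $\epsilon N$. The implied constants depend on $\epsilon$. Any such operator needs more than $\log_2K$ bits. The result extends, with the standard Gaussian sample bound, to total variation and other analysis penalties of bounded weight. When $N/K$ is large and $K\ge\log^{16}N$, a polylogarithmic seed gives recovery from $(2+\epsilon)K\log(N/K)$ measurements. For noisy, non-sparse images of bounded power, reconstructed with an added ridge term, $O(\log N)$ bits suffice to match the Gaussian mean squared error within $\epsilon$ per pixel.

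***Index Terms***— Compressed sensing, Hadamard transform, phase transition, universality, bounded independence

## 1. INTRODUCTION

Compressed sensing recovers a structured image from a small number of linear measurements [2, 3]. For Gaussian measurements the required number is known sharply, and it does not depend on the basis in which the image is sparse [4–6]. A camera, however, needs binary patterns that can be stored cheaply and applied quickly.

Gan, Do and Tran [1] addressed this need with the scrambled block Hadamard ensemble (SBHE). Their recovery bound assumes a dense sparsity basis and an ideal random permutation, whose description takes about $N\log N$ bits. Their experiments use a permutation determined by a single integer, with wavelet and total variation (TV) reconstruction, and show almost no loss. This suggests a basic question. Can an operator described by a few integers work in every basis and need no more samples than a Gaussian matrix?

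We answer the question positively, to leading order, for an image fixed before the seed is drawn. This is also the recovery model of [1]. Our operator has entries $\pm1$ and is a stack of partial Hadamard transforms, whose signs and rows are given by low-degree polynomials. For fixed accuracy $\epsilon$ we prove the following.

- With $O(\log N)$ bits, ridge-stabilized reconstruction of any bounded-power image has the Gaussian mean squared error, up to $\epsilon$ per pixel (Theorem 1).
- With $O(\log N\log\log N)$ bits, recovery is exact with probability at least $1-\epsilon$ at the Gaussian sample bound plus $\epsilon N$ (Theorem 3).
- With polylogarithmically many bits, $(2+\epsilon)K\log(N/K)$ samples suffice for $\ell_1$ recovery in any orthonormal basis, if $N/K$ is large and $K\ge\log^{16}N$ (Theorem 4).

The first two results cover $\ell_1$ in any orthonormal basis, TV, and the other bounded analysis penalties defined in Section 2. For $K$ proportional to $N$, the seed in Theorem 3 is optimal within a factor $O(\log\log N)$. To our knowledge, earlier explicit universal operators in this regime use at least order $N$ random bits, even without the sharp constant.

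Section 2 fixes the setting and reviews earlier work. Section 3 defines the operator and proves the results. Section 4 compares guarantees and states their limits, and Section 5 concludes.

## 2. BACKGROUND

Let $x\in\mathbb R^N$, $N\ge16$, and let $\Phi$ have $M$ rows. We reconstruct $x$ by solving

$$\min_{x'}\ \mathcal R(x')\quad\text{subject to}\quad\Phi x'=\Phi x,\qquad\text{where}\quad\mathcal R(x')=\sum_{j\in J}\|T_jx'\|.\tag{1}$$

Here $\|\cdot\|$ is the Euclidean or operator norm. We write $P_U$ for the orthogonal projection onto $U$, and $g$ for a standard Gaussian vector.

For $\Lambda\ge1$, call $\mathcal R$ **$\Lambda$-regular** if $|J|\le\Lambda N$, each matrix $T_j$ has at most $\Lambda$ rows, and $\sum_jT_j^TT_j\preceq\Lambda I$. Then

$$\mathcal R(h)\le\Lambda\sqrt N\|h\|,\qquad\Big\|\sum_jT_j^Tz_j\Big\|^2\le\Lambda\sum_j\|z_j\|^2.\tag{2}$$

For any orthonormal $\Psi$, the penalty $t\|\Psi^Tx\|_1$ is regular with $\Lambda=\max(1,t^2)$. Isotropic two-dimensional TV with weight $t$ is regular with $\Lambda=\max(2,8t^2)$. Parseval frames of bounded redundancy also qualify. The weight $t>0$ does not affect (1).

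The standard sample bound for Gaussian matrices is [5, 6]

$$\delta(\mathcal R,x)=\mathbb E\,\mathrm{dist}^2\big(g,\partial\mathcal R(x)\big).$$

For $\ell_1$ and a signal with $K$ nonzero coefficients, optimizing the weight gives $N\psi(K/N)$, where

$$\psi(\rho)=\inf_{t>0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g_1|-t)_+^2\big\}.\tag{3}$$

This is the Donoho–Tanner threshold. It is sharp for Gaussian matrices, and $\psi(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$ [4, 6].

The authors of [1] ask for five properties at once:

- a near-optimal number of samples;
- universality over sparsity bases;
- fast multiplication;
- small memory;
- entries suitable for optical hardware.

Earlier constructions provide some of these. Independent signs attain the Gaussian threshold in every basis [7], but use $MN$ bits. Structurally random matrices [8] are fast, but use at least $N$ bits and lose logarithmic factors in the sample bound. Derandomized restricted isometries use $O(K\log K\log N)$ bits [9], and explicit ones have recently reached $K=M^{2/3-o(1)}$ [10].

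Gaussian behavior of structured matrices was observed in [11]. It has been proved for separable regularized regression [12], for first-order methods [13], and recently for the basis pursuit threshold [14]. The recovery results in this line concern random signals in the canonical basis. Here both the basis and the signal are arbitrary, and the seed is the only source of randomness.

## 3. POLYNOMIALLY SCRAMBLED HADAMARD ENSEMBLE

Let $n=\lceil\log_2N\rceil$, and identify the field $\mathbb F$ of order $2^n$ with $\mathbb F_2^n$. Label the pixels by distinct elements of $\mathbb F$, and do the same for $m\le N$ row indices. Fix an even integer $k\ge4$.

Draw independent uniform polynomials $\alpha_1,\alpha_2$ over $\mathbb F$, of degrees less than $2k$ and $k$ respectively. A **layer** is the $m\times N$ matrix with rows

$$\phi_i(j)=S_j\,(-1)^{\langle\alpha_2(i),\,j\rangle},\qquad S_j=(-1)^{\text{first bit of }\alpha_1(j)}.\tag{4}$$

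A layer applies the sign **mask** $S$, takes a Walsh–Hadamard transform, and reads $m$ outputs. Our operator $\Phi$ stacks $L$ independent layers, so $M=Lm$. Its seed has $3kLn$ bits. Once the masks and row indices have been generated, applying it takes $O(LN\log N)$ additions. Sign masks appear in [8], and stacked masks in [15].

The values of a uniform polynomial of degree less than $k$ are $k$-wise independent and uniform. Together with the orthogonality of characters, this gives:

**(P1)** Given all masks, any $k$ rows are independent, and each satisfies $\mathbb E[\phi\phi^T\mid\text{masks}]=I$.

**(P2)** The entries of each row are $2k$-wise independent uniform signs.

By (P2), Khintchine's inequality and hypercontractivity, for fixed $u$ and symmetric $Z$,

$$\|\langle\phi,u\rangle\|_{L^p}\le\sqrt p\,\|u\|\quad(p\le2k\text{ even}),\qquad\|\phi^TZ\phi-\mathrm{tr}Z\|_{L^4}\le C\|Z\|_F.\tag{5}$$

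Suppose that $X_i$ depends on row $i$ and its own independent noise, and has a constant conditional mean $\bar X$ given the masks. Then

$$\Big\|\sum_{i=1}^\mu(X_i-\bar X)\Big\|_{L^p}\le C\sqrt{p\mu}\,\max_i\|X_i\|_{L^p}\qquad(p\le k\text{ even}).\tag{6}$$

Indeed, by (P1) the conditional $p$-th moment equals that for independent summands. The Marcinkiewicz–Zygmund and Minkowski inequalities then give (6). Independent Gaussian rows also satisfy (P1), (5) and (6).

**Lemma 1.** *Let $B$ consist of $\ell$ layers, with $\mu=\ell m$ rows, and put $\Delta=B^TB/\mu-I$. For unit vectors $u,v$, let $Y=\sqrt\mu\,\langle u,\Delta v\rangle$ and $\varsigma^2=1+\langle u,v\rangle^2$. There is an absolute constant $C_0\ge1$ such that:*

*(a) $\mathbb EY=0$ and $\mathbb EY^2\le\varsigma^2\le2$.*

*(b) $\|Y\|_{L^k}\le C_0k^{3/2}$.*

*(c) If $\ell\ge C_0^6k^{15}$, then $\|Y\|_{L^k}\le\varsigma\|g_1\|_{L^k}+1\le2\sqrt k$.*

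*Proof.* By (P1), the variables $X_i=\langle\phi_i,u\rangle\langle\phi_i,v\rangle$ are uncorrelated and have conditional mean $\langle u,v\rangle$. By (P2),
$$\mathbb EX_i^2=1+2\langle u,v\rangle^2-2\sum_ju_j^2v_j^2.$$
This proves (a). Part (b) follows from (5) and (6).

For (c), write $Y=\ell^{-1/2}(Y_1+\dots+Y_\ell)$, with one term per layer. Expanding the power gives
$$\mathbb EY^k\le\sum_\pi\ \prod_{b\in\pi}\ell^{1-|b|/2}\,\mathbb E|Y_1|^{|b|},$$
where $\pi$ runs over partitions of $\{1,\dots,k\}$ without singletons. A pair contributes at most $\varsigma^2$. A part of size $p\ge3$ contributes at most $(C_0k^{3/2}\ell^{-1/6})^p\le k^{-p}$.

If the larger parts cover a given set of $i$ points, there are at most $k^i$ ways to form them. The other points have $\mathbb Eg_1^{k-i}\le\|g_1\|_{L^k}^{k-i}$ pairings. The binomial theorem gives (c). ∎

### 3.1. Gaussian behavior of $\Phi$

Let $G$ be an $M\times N$ standard Gaussian matrix, and let $z\sim\mathcal N(0,\sigma^2I_M)$ be independent noise. Define

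$$\mathrm{val}(A)=\min_h\Big\{\tfrac12\|Ah-z\|^2+\tfrac\lambda2\|h\|^2+\langle b,h\rangle+\sum_j\|T_jh+c_j\|\Big\}.\tag{7}$$

**Proposition 1.** *For all $\Lambda\ge1$ and $\lambda,\epsilon>0$ there is $\theta_0>0$ with the following property. Suppose that $m\le\theta_0N$, $M\le N$, $(T_j)$ is $\Lambda$-regular, $\|b\|\le\Lambda\sqrt N$ and $0\le\sigma\le\Lambda$. Then, for any vectors $c_j$,*
$$\big|\mathbb E\,\mathrm{val}(\Phi/\sqrt N)-\mathbb E\,\mathrm{val}(G/\sqrt N)\big|\le\epsilon N.$$

The proof replaces one whole layer at a time by a Gaussian layer. Replacing blocks of variables with bounded independence is an idea of Meka and Zuckerman [16]. Leave-one-out expansions of convex programs appear in [17, 18]. Here the omitted layer contains a fixed fraction of all rows, and we control its effect by a single Newton step.

*Proof.* Replace each norm $\|y\|$ in the last sum of (7) by $(\|y\|^2+\gamma^2)^{1/2}$, with $\gamma=\epsilon/(4\Lambda)$. This changes val by at most $\epsilon N/4$. The new function is convex and 1-Lipschitz, and its Hessian is bounded and Lipschitz. Constants below depend only on $\Lambda,\lambda,\epsilon$. Put $\theta=m/N$.

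Consider a stack in which each layer is either of type (4) or Gaussian. Remove one layer, and condition on the other layers and their noise. Let $F$ be the remaining objective and $h_*$ its minimizer. Set
$$H=\nabla^2F(h_*),\quad Z=H^{-1}\preceq I/\lambda,\quad\kappa=\frac{\mathrm{tr}Z}N,\quad\nu^2=\sigma^2+\frac{\|h_*\|^2}N.$$
From $F(h_*)\le F(0)$ and (2),
$$\|h_*\|^2\le C(N+\|z\|^2).\tag{8}$$

We claim that restoring a layer of either type increases the minimum, in conditional expectation, by
$$\frac{m\nu^2}{2(1+\kappa)}+O\big(\theta^{3/2}N(1+\nu^3)\big).\tag{9}$$
There are $L\le1/\theta$ replacements, and $\mathbb E\nu^3\le C$ by (8). The total error is therefore $O(\sqrt\theta N)$, so (9) proves the proposition.

Let $A$ now denote the restored layer divided by $\sqrt N$, with rows $a_i$. Let $r_i=\langle a_i,h_*\rangle-z_i$ be its residuals. Then $\mathbb E\|r\|^2=m\nu^2$ and $\|r_i\|_{L^8}\le C\nu$. Write $A^Tr=\theta h_*+y$. By (5) and (6), for every fixed $d$,
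$$\|\langle d,y\rangle\|_{L^4}\le C\sqrt\theta\,\nu\|d\|.\tag{10}$$
Define
$$w=\frac r{1+\kappa},\quad u=-ZA^Tw,\quad e=Au+\kappa w,\quad\Omega=\sum_j\min\big(\|T_ju\|^2,\|T_ju\|^3\big).$$

*Step 1: the errors are small.* We have
$$-(1+\kappa)e_i=(a_i^TZa_i-\kappa)r_i+a_i^TZ\sum_{l\ne i}a_lr_l.$$
By (5), the first term has second moment at most $C\nu^2/N\le C\theta\nu^2$. Each term in the square of the second involves at most three rows. By (P1), its second moment therefore equals
$$\frac1N\,\mathbb E\Big\|Z\sum_{l\ne i}a_lr_l\Big\|^2\le C\theta\nu^2,$$
where the inequality uses (10) with one row omitted. Thus $\mathbb E\|e\|^2\le C\theta m\nu^2$.

For $a,a'\ge0$ we have $\min\{(a+a')^2,(a+a')^3\}\le8a^3+4a'^2$. Hence (10) and regularity give
$$\mathbb E\,\Omega\le8\sum_j\mathbb E\|T_jZy\|^3+4\theta^2\sum_j\|T_jZh_*\|^2\le CN(\theta^{3/2}\nu^3+\theta^2\nu^2).$$

*Step 2: $h_*+u$ is nearly optimal.* Let $F^+$ be the objective with the layer restored, and put $\rho=\nabla F(h_*+u)-Hu$. Taylor's theorem and (2) give $\|\rho\|^2\le C\Omega$.

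Since $Hu=-A^Tw$ and $r+Au=w+e$, we have $\nabla F^+(h_*+u)=\rho+A^Te$. So, for every $v$,
$$F^+(h_*+u+v)-F^+(h_*+u)\ge\langle\rho,v\rangle+\tfrac\lambda2\|v\|^2+\langle e,Av\rangle+\tfrac12\|Av\|^2\ge-\frac{\|\rho\|^2}{2\lambda}-\frac{\|e\|^2}2.$$

*Step 3: its value.* Taylor's theorem also gives
$$F^+(h_*+u)=F(h_*)+\tfrac12u^THu+\tfrac12\|w+e\|^2+O(\Omega).$$
Moreover $u^THu=-\langle Au,w\rangle=\kappa\|w\|^2-\langle e,w\rangle$. Combining this with Step 2,
$$\min F^+-\min F=\frac{\|r\|^2}{2(1+\kappa)}+O\big(\|e\|\|w\|+\|e\|^2+\Omega\big).$$
Step 1 and the Cauchy–Schwarz inequality now give (9). ∎

Proposition 1 already determines the reconstruction error for images that are not sparse. Given $y=Ax+z$, let
$$\hat x(A)=\arg\min_{x'}\Big\{\tfrac12\|Ax'-y\|^2+\mathcal R(x')+\tfrac\lambda2\|x'\|^2\Big\}.$$

**Theorem 1.** *For all $\Lambda\ge1$, $\lambda\in(0,1]$ and $\epsilon>0$ there is $L_0$ such that the following holds for $k=4$, $L\ge L_0$ and $M\le N$. If $\mathcal R$ is $\Lambda$-regular, $\|x\|\le\Lambda\sqrt N$ and $\sigma\le\Lambda$, then*
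$$\Big|\mathbb E\|\hat x(\Phi/\sqrt N)-x\|^2-\mathbb E\|\hat x(G/\sqrt N)-x\|^2\Big|\le\epsilon N.$$

*Proof.* The error $\hat h=\hat x-x$ minimizes (7) with $b=\lambda x$ and $c_j=T_jx$. For $s>0$, let $\mathrm{val}_s$ be the minimum after adding $\frac s2\|h\|^2$. Strong convexity and evaluation at $\hat h$ give
$$\frac\lambda{\lambda+s}\|\hat h\|^2\le\frac2s(\mathrm{val}_s-\mathrm{val})\le\|\hat h\|^2.$$
As in (8), $\mathbb E\|\hat h\|^2\le CN$ for both ensembles. Choose $s$ so that $Cs/\lambda\le\epsilon/4$. Then apply Proposition 1 to val and $\mathrm{val}_s$ with accuracy $\epsilon s/8$. ∎

With $L=L_0$, the seed has $12L_0\lceil\log_2N\rceil$ bits.

### 3.2. Performance bound of the $\ell_1$ and TV reconstruction

Proposition 1 cannot detect a few bad directions, and one such direction is enough to spoil exact recovery. We remove them with additional layers. The argument builds on the golfing scheme [19, 20] and on iterated truncation [21]. It reduces a dual residual and an exceptional subspace together, using only low moments.

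Fix a matrix $T$ with $\|T\|^2\le\Lambda$. A **description** of a set $\mathcal C\subset\mathbb R^N$ consists of a subspace $U$, a matrix $D$ with columns $d_j\perp U$, and a vector $w$, such that

$$h=DTh+P_Uh\quad\text{and}\quad\|Th\|_1\le\langle w,h\rangle\qquad\text{for all }h\in\mathcal C.\tag{11}$$

Put $r=\dim U$, $s=\|w\|^2$ and $\Sigma=1+\sum_j\|d_j\|^k$. The **size** of the description is
$$\max\big\{r,\ (\Lambda\Sigma s^{k/2-1})^{2/k}\big\}.$$

If the size is less than 1, then $\mathcal C\subset\{0\}$. Indeed, in that case $U=\{0\}$, $s<1$ and $|\langle d_j,w\rangle|^k\le\Sigma s^{k/2}<1$. The inequality $\|Th\|_1\le\langle D^Tw,Th\rangle$ then forces $Th=0$, and so $h=0$.

For a group $B$ of layers, let $\mu$ and $\Delta$ be as in Lemma 1. We say that $B$ has **accuracy** $\omega$ if $\omega^2\ge2/\mu$ and $\|\langle u,\Delta v\rangle\|_{L^k}\le\omega$ for all unit vectors $u,v$.

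**Lemma 2.** *Fix a description of $\mathcal C$ and a number $\beta\in(0,1)$. If $B$ has accuracy $\omega$, then $\mathcal C\cap\ker B$ has a description with*
$$\mathbb Er'\le\frac{8r^2}\mu,\qquad\mathbb E\Sigma'\le(1+4\omega^2r)^{k/2}\Sigma,$$
$$\mathbb Es'\le\frac2{(1-\beta)^2}\Big(\frac{2rs}\mu+\Lambda\beta^{2-k}\sum_j\mathbb E\langle d_j,\Delta w\rangle^k\Big).$$

*Proof.* Let $h\in\mathcal C\cap\ker B$, so that $h=-\Delta h$.

*The subspace.* Regard $\Delta_U=P_U\Delta P_U$ as an operator on $U$. Let $U'$ be the span of its eigenvectors with eigenvalue below $-1/2$, and let $U''=U\ominus U'$. Then $r'\le4\|\Delta_U\|_F^2$, and Lemma 1(a) gives the first bound.

Applying $P_{U''}$ to $h=-\Delta h$ and using (11), we get
$$(I+\Delta_U)P_{U''}h=-P_{U''}\Delta DTh.$$
On $U''$, the operator $I+\Delta_U$ has an inverse of norm at most 2. Put $D'=D-(I+\Delta_U)^{-1}P_{U''}\Delta D$. Then $h=D'Th+P_{U'}h$, the columns of $D'$ are orthogonal to $U'$, and
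$$\|d_j'\|^2\le\|d_j\|^2+4\|P_U\Delta d_j\|^2.$$
Expand the last term in an orthonormal basis of $U$. Minkowski's inequality in $L^{k/2}$ gives the second bound.

*The vector.* Put $\xi=-\Delta w$. Let $b_j=\langle d_j,\xi\rangle$ if this number exceeds $\beta$ in absolute value, and let $b_j=0$ otherwise. By (11),
$$\|Th\|_1\le\langle\xi,h\rangle=\langle D^T\xi,Th\rangle+\langle P_U\xi,h\rangle\le\beta\|Th\|_1+\langle T^Tb+P_U\xi,h\rangle.$$
Take $w'=(T^Tb+P_U\xi)/(1-\beta)$. The third bound follows from $b_j^2\le\beta^{2-k}\langle d_j,\xi\rangle^k$ and $\mathbb E\|P_U\xi\|^2\le2rs/\mu$. ∎

Repeating this step shrinks the size doubly exponentially. Put $i_*=\lceil2\log_2\log_2N\rceil$.

**Lemma 3.** *Let $\epsilon\in(0,1)$ and $0<n_0\le N$. Suppose that a fixed set $\mathcal C$ has a description of size at most $10^{-6}\epsilon^2n_0$. Let $B_1,\dots,B_{i_*}$ be independent groups whose accuracies satisfy $\omega_i^2\le2^i/n_0$. With probability at least $1-\epsilon$, their common kernel contains no nonzero vector of $\mathcal C$.*

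*Proof.* Consider one step from size at most $\chi$. Let $p\in(0,1)$, and suppose that $a=\omega^2\chi\le p/16$. Lemma 2 with $\beta=1/2$ gives
$$\mathbb Er'\le4a\chi,\qquad\mathbb E\Sigma'\le2^{k/2}\Sigma,\qquad\mathbb Es'\le8s\big(a+\tfrac14(4a)^{k/2}\big)\le16as.$$
By Markov's inequality, with probability at least $1-3p$ the new size is at most
$$\chi\max\big\{4a/p,\ 2p^{-2/k}(16a/p)^{1-2/k}\big\}\le8\omega\chi^{3/2}/p.$$

Set $c=(\epsilon/600)^2$, $p_i=\epsilon2^{-i}/3$ and $\chi_i=c\,n_0\,8^{-i}\,2^{-(3/2)^i}$. The initial size is at most $\chi_0$. Furthermore,
$$16\omega_i^2\chi_{i-1}\le128c\,4^{-i}\le p_i,\qquad\frac{8\omega_i\chi_{i-1}^{3/2}}{p_i}\le\frac{24\cdot2^{9/2}\sqrt c}{\epsilon}\,\chi_i\le\chi_i.$$
Thus, except with probability $\sum_i3p_i\le\epsilon$, the final size is at most $\chi_{i_*}$. This is less than 1 because $(3/2)^{i_*}\ge\log_2N$. ∎

To obtain the initial description, we combine Proposition 1 with the following classical result.

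**Theorem 2** (Gordon [22]; see also [5]). *For a nonempty set $\Gamma$ of unit vectors and $a>0$, with probability at least $1-\exp(-a^2/2)$,*
$$\inf_{h\in\Gamma}\|Gh\|\ge\sqrt{M-1}-\mathbb E\sup_{h\in\Gamma}\langle g,h\rangle-a.$$

We can now prove the main theorem.

**Theorem 3.** *For all $\epsilon\in(0,1)$ and $\Lambda\ge1$ there is $C$ such that the following holds for $k=4$ and $L\ge C\log\log N$. Fix a $\Lambda$-regular $\mathcal R$ and a signal $x$ with*
$$\delta(\mathcal R,x)+\epsilon N\le M\le N.$$
*Then $x$ is the unique solution of (1) with probability at least $1-\epsilon$.*

*Proof.* Since $N\ge L\ge C$ and $m\le N/L$, a large $C$ makes $N$ as large, and $m/N$ as small, as we need.

*Step 1: reserving layers.* For $i\le i_*$, let $B_i$ consist of $\lceil\epsilon N2^{-i}/(4m)\rceil$ layers. By Lemma 1(b), these groups satisfy the accuracy condition of Lemma 3 with $n_0=\epsilon N/(256C_0^2)$. They use at most $\epsilon N/4+i_*m\le\epsilon N/2$ rows.

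The other layers form a matrix $\Phi_0$ with $M_0$ rows, where
$$\sqrt{M_0}-\sqrt{\delta(\mathcal R,x)}\ge\epsilon\sqrt N/4.\tag{12}$$

Let $V=\ker\Phi_0$ and $J_0=\{j:T_jx=0\}$. Let $T$ stack the $T_j$ with $j\in J_0$, and put $q=\sum_{j\notin J_0}T_j^TT_jx/\|T_jx\|$. By (2), $\|q\|\le\Lambda\sqrt N$. If $x+h$ solves (1), the directional derivative of $\mathcal R$ at $x$ along $h$ is nonpositive. Hence $h$ lies in
$$\mathcal C=\Big\{h\in V:\ \langle q,h\rangle+\sum_{j\in J_0}\|T_jh\|\le0\Big\}.$$
It suffices to find a small description of $\mathcal C$.

*Step 2: approximate dual certificates.* Put $\gamma=\epsilon/(16(\Lambda+1))$. For a fixed $\zeta$ with $\|\zeta\|\le\sqrt N$, define
$$\mathcal S_\zeta=\Big\{q+\gamma\zeta+\sum_{j\in J_0}T_j^Tz_j:\ \|z_j\|\le1-\gamma\Big\}.$$
Its support function is
$$f_\zeta(h)=\langle q+\gamma\zeta,h\rangle+(1-\gamma)\sum_{j\in J_0}\|T_jh\|.$$
By (2), every point of $\partial\mathcal R(x)$ is within $\epsilon\sqrt N/16$ of $\mathcal S_\zeta$. Also, a unit vector $h$ with $f_\zeta(h)\le0$ satisfies $\langle g,h\rangle\le\mathrm{dist}(g,\mathcal S_\zeta)$.

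Let $G_0$ be Gaussian with $M_0$ rows. By (12) and Theorem 2, except with probability $\exp(-\epsilon^2N/512)$,
$$\|G_0h\|\ge(\epsilon/16)\sqrt N\,\|h\|\quad\text{whenever }f_\zeta(h)\le0.\tag{13}$$

Consider the noiseless instance of (7) given by
$$\mathrm{val}(A)=\min_h\big\{\tfrac12\|Ah\|^2+\tfrac\lambda2\|h\|^2+f_\zeta(h)\big\}.$$
Since $f_\zeta(h)\ge-(\Lambda+1)\sqrt N\|h\|$, event (13) implies $\mathrm{val}(G_0/\sqrt N)\ge-C_1N$, where $C_1=128(\Lambda+1)^2/\epsilon^2$ does not depend on $\lambda$. In all cases, $\mathrm{val}\ge-(\Lambda+1)^2N/(2\lambda)$. So, for any fixed $\lambda$ and sufficiently large $C$, Proposition 1 gives
$$\mathbb E\,\mathrm{val}(\Phi_0/\sqrt N)\ge-(C_1+2)N,$$
uniformly in $\zeta$.

Let $v_\zeta$ minimize $\|P_Vv\|$ over the convex set $\mathcal S_\zeta$. Then $\langle P_Vv_\zeta,v\rangle\ge\|P_Vv_\zeta\|^2$ for all $v\in\mathcal S_\zeta$. Testing $h=-P_Vv_\zeta/\lambda$ shows that $\mathrm{val}(\Phi_0/\sqrt N)\le-\|P_Vv_\zeta\|^2/(2\lambda)$. Therefore
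$$\mathbb E\|P_Vv_\zeta\|^2\le\eta N,\qquad\eta=2\lambda(C_1+2),\tag{14}$$
and $\eta$ can be made as small as we like.

*Step 3: the description.* For $h\in\mathcal C$,
$$\langle P_Vv_0,h\rangle=\langle v_0,h\rangle\le f_0(h)\le-\gamma\sum_{j\in J_0}\|T_jh\|\le-\frac\gamma{\sqrt\Lambda}\|Th\|_1.$$
So $w=-\sqrt\Lambda\,P_Vv_0/\gamma$ satisfies the second condition in (11), and $\mathbb Es\le\Lambda\eta N/\gamma^2$.

Fix $\tau>0$. Let $U\subset V$ be spanned by the right singular vectors of $T|_V$ with singular value less than $\tau$, including its null vectors. Let $D$ be the pseudoinverse of $T|_{V\ominus U}$. Then the first condition in (11) holds. Since $T$ has at most $\Lambda^2N$ rows,
$$\Sigma\le1+\Lambda^2N\tau^{-4}.$$

It remains to bound $r=\dim U$. Write $v_\zeta=q+\gamma\zeta+T^Tz$, where $\|z\|^2\le\Lambda N$. Then
$$\|P_U(q+\gamma\zeta)\|\le\|P_Vv_\zeta\|+\tau\sqrt{\Lambda N}.$$
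Square this inequality and average over uniform $\zeta\in\{\pm1\}^N$. The left side has mean at least $\gamma^2r$, so (14) gives
$$\mathbb Er\le2(\eta+\Lambda\tau^2)N/\gamma^2.$$

For $k=4$, the size is at most $r+\sqrt{\Lambda\Sigma s}$. Choose first $\tau$ and then $\eta$ so that its expectation is at most $10^{-6}(\epsilon/2)^3n_0$. These choices depend only on $\epsilon$ and $\Lambda$. Markov's inequality, followed by Lemma 3 with $\epsilon/2$ conditionally on $\Phi_0$, completes the proof. ∎

**Corollary 1.** *For each $\epsilon\in(0,1)$ there is $C$ such that the following holds for $k=4$, $L\ge C\log\log N$ and $N\psi(K/N)+\epsilon N\le M\le N$. For each orthonormal $\Psi$ and each $K$-sparse $f$, $\ell_1$ minimization recovers $x=\Psi f$ with probability at least $1-\epsilon$.*

*Proof.* Choose $t_0\ge1$ with $\mathbb E(|g_1|-t_0)_+^2\le\epsilon/3$. Restricting (3) to $t\le t_0$ raises the infimum by at most $\epsilon/3$. The expression in braces in (3) increases with $\rho$, so signals with fewer than $K$ nonzero coefficients are also covered. Apply Theorem 3 with a near-minimizing weight, $\Lambda=t_0^2$ and $\epsilon/2$. ∎

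The margin $\epsilon N$ is too large when $K\ll N$. In that range, higher-degree polynomials give the sharp constant directly.

**Theorem 4.** *For each $\epsilon\in(0,1)$ there is $C$ such that the following holds. Suppose that*
$$N/K\ge C,\quad k=2\lceil\log(N/K)\rceil,\quad L\ge Ck^{15}\log\log N,\quad M\ge(2+\epsilon)K\log(N/K).$$
*For each orthonormal $\Psi$ and each $K$-sparse $f$, $\ell_1$ minimization recovers $\Psi f$ with probability at least $1-\epsilon$.*

*Proof.* For large $C$ we have $M\ge(1+\epsilon/3)kK$. Choose $\gamma>0$ small enough that
$$(1-\gamma)^2(1-2\gamma)(1+\epsilon/3)\ge1+\epsilon/4.$$
For $i\le i_*$, let $B_i$ contain $\lceil\gamma L2^{-i}\rceil+\lceil C_0^6k^{15}\rceil$ layers. These groups use at most $2\gamma L$ layers. By Lemma 1(c), they satisfy the accuracy condition of Lemma 3 with $n_0=\gamma K/4$. The remaining group $B_0$ has $\mu\ge(1-2\gamma)M\ge kK$ rows, and Lemma 1(c) gives it accuracy $\omega$ with $\omega^2=4k/\mu\le4/K$.

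Let $U$ be spanned by the basis vectors on the support of $f$. Let $D=T^T$ consist of the other basis vectors, and let $w=-\Psi\,\mathrm{sign}(f)$. This describes the descent cone, with $\Lambda=1$, $r=s\le K$ and $\Sigma\le2N$.

Apply Lemma 2 to $B_0$ with $\beta=1-\gamma$. Here $d_j\perp w$, and $\|g_1\|_{L^k}^2\sim k/\mathrm e$. So, for large $k$, Lemma 1(c) gives
$$\beta^{2-k}\sum_j\mathbb E\langle d_j,\Delta w\rangle^k\le N\Big(\frac{K(\|g_1\|_{L^k}+1)^2}{\beta^2\mu}\Big)^{k/2}\le K(1+\epsilon/5)^{-k/2},$$
where we used $N\le K\mathrm e^{k/2}$. Hence $\mathbb Er'=o(K)$ and $\mathbb Es'=o(K)$ as $k\to\infty$, while $\mathbb E\Sigma'\le2K(17\mathrm e)^{k/2}$.

By Markov's inequality, the new description has size $o(K)$ with probability at least $1-\epsilon/2$. Lemma 3 with $\epsilon/2$ finishes the proof. ∎

With the smallest admissible $L$, the seed has polylogarithmic length. If $K\ge\log^{16}N$, rounding $M$ up to a multiple of $L$ does not change the leading constant.

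### 3.3. Limits of practical scrambling operators

Two short arguments show that the seed cannot be much shorter, and that a single scrambled block-diagonal transform with small blocks cannot replace our stack.

**Proposition 2.** *Suppose that $\Phi$ takes at most $K\le N$ values, each with fewer than $N$ rows. Then there is an orthonormal basis in which every deterministic decoder fails on some $K$-sparse signal for all values of $\Phi$. Thus exact universal recovery needs more than $\log_2K$ seed bits.*

*Proof.* Choose a nonzero vector $z_i$ in the kernel of the $i$-th matrix. Choose an orthonormal basis whose first $K$ vectors span a space containing every $z_i$. Let $x=\sum_ic_iz_i$, with the $c_i$ independent and uniform on $\{1,\dots,K+1\}$.

Changing $c_i$ changes $x$ but not its measurements under the $i$-th matrix. Under that matrix, the decoder is therefore correct with probability at most $1/(K+1)$. A union bound gives the required signal. ∎

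**Proposition 3.** *Let $K<N$. Suppose that every realization of $\Phi$ is block diagonal, with blocks of width at most $B$, after reordering rows and columns. If $\ell_1$ minimization succeeds with probability at least $p$ for each orthonormal basis and each $K$-sparse signal, then*
$$M\ge\frac{pNK}{K+9B}.$$

*Proof.* Fix a coordinate vector $e_i$. Let $u$ be a unit vector with $K$ equal nonzero entries and $u_i=0$. The reflection $\Psi=I-(e_i-u)(e_i-u)^T$ exchanges $e_i$ and $u$, so $e_i$ is $K$-sparse in this basis. If $z_i=0$, then
$$\|\Psi^Tz\|_1\le\|z\|_1+(1+\sqrt K)|\langle u,z\rangle|\le3\|z\|_1.$$

Let $\Pi$ project onto $\ker\Phi$, and suppose that $\Pi_{ii}>0$. The vector $z=e_i-\Pi e_i/\Pi_{ii}$ has the same measurements as $e_i$. It is supported in one block, with $z_i=0$ and $\|z\|^2=(1-\Pi_{ii})/\Pi_{ii}$.

Recovery of $e_i$ therefore forces $K\le9B\|z\|^2$, that is, $1-\Pi_{ii}\ge K/(K+9B)$. This also holds if $\Pi_{ii}=0$. Take expectations and use $\sum_i(1-\Pi_{ii})\le M$. ∎

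In particular, for $B=o(K)$, no choice of scrambler lets the SBHE compress by a fixed factor and recover exactly in every basis with probability tending to one. This does not conflict with the experiments of [1], which concern approximate recovery in particular bases.

## 4. COMPARISON OF GUARANTEES

Table 1 compares guarantees for arbitrary signals. Constants in its last two rows depend on $\epsilon$.

**Table 1.** Random bits and sufficient samples for $\ell_1$ recovery.

| Operator | Random bits | Bases | Samples |
|---|---|---|---|
| Independent signs [7] | $MN$ | all | $N\psi(K/N)+o(N)$ |
| SBHE, ideal permutation [1] | $\Theta(N\log N)$ | dense | $O(K\sqrt{N/B}\log^2N)$ |
| Legendre symbols [9] | $O(K\log K\log N)$ | stated for the canonical basis | $K\,\mathrm{polylog}\,N$ |
| Corollary 1 | $O(\log N\log\log N)$ | all | $N\psi(K/N)+\epsilon N$ |
| Theorem 4, for $\log^{16}N\le K\le N/C$ | $\mathrm{polylog}\,N$ | all | $(2+\epsilon)K\log(N/K)$ |

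Our guarantees have several limits. They hold for each fixed signal, whereas a restricted isometry such as that of [9] handles all sparse signals at once. The failure probability is an arbitrarily small constant, and we do not prove exponential decay. Noise is covered only by Theorem 1, which needs $\lambda>0$. The operator is dense, the constants are large, and we report no simulations.

## 5. CONCLUSIONS

The five requirements listed in [1] are asymptotically compatible, with the sharp Gaussian sample count as the standard of near-optimality. At a fixed sampling rate, $O(\log\log N)$ polynomially scrambled Hadamard layers recover each fixed sparse signal, in each orthonormal basis, at the Donoho–Tanner threshold up to an arbitrarily small margin. The same operator attains the standard Gaussian bound for TV of bounded weight. Its seed is within a factor $O(\log\log N)$ of the minimum, and whether this factor can be removed for exact recovery remains open.
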